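\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hi}{\mathrm{top}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\wkl}{\mathtt{WkL}}
\newcommand{\Sim}{\mathtt{Sim}}
\newcommand{\Enc}{\mathtt{Enc}}

\title{Massart Boosting from Quantum Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

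\begin{document}
\maketitle

\begin{abstract}
A weak learner that tolerates Massart noise can be boosted to error $\eta+\eps$, where $\eta$ bounds the noise rate. Efficient black-box boosting is known to stop there, even when the optimal error $\opt$ is far smaller. We show that this barrier falls when the examples are quantum, and we determine exactly what replaces it. From standard quantum examples, an efficient distribution-independent booster reaches error
$\sqrt{\tfrac{\eta}{1-\eta}\,\opt(1-\opt)}+\eps$,
roughly the geometric mean of $\eta$ and $\opt$. If it also receives \emph{unlabeled} quantum examples, it reaches error $C(\eta)\,\opt+\eps$ for an explicit $C(\eta)\le 8/5$. Assuming subexponential hardness of LWE, both guarantees are optimal among all polynomial-time quantum algorithms, already for halfspaces. In contrast, we prove that quantum examples make no new class weakly learnable. As an application, we obtain a superpolynomial advantage of quantum examples over classical ones for learning Massart halfspaces under arbitrary distributions.
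\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Boosting turns a learner that slightly beats random guessing into an accurate one. With noisy labels, the accuracy that can be reached efficiently depends on the noise model. This paper concerns the Massart model \cite{MN06}, in which every point has its own unknown noise rate.

\begin{definition}[Massart Instance]
Let $\mathcal C$ be a class of $\{\pm1\}$-valued functions on $\mathcal X=\{0,1\}^\ell$, and let $0<\eta<1/2$. An instance with noise bound $\eta$ consists of a target $f\in\mathcal C$, a distribution $D$ on $\mathcal X$, and noise rates $\eta(x)\in[0,\eta]$. A classical example is a pair $(x,y)$, where $x\sim D$, and $y=-f(x)$ with probability $\eta(x)$ and $y=f(x)$ otherwise. We write $\err(h)=\Pr[h(x)\ne y]$ and $\opt=\err(f)=\E[\eta(x)]$. The learner knows only $\mathcal C$ and $\eta$.
\end{definition}

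\paragraph{The Barrier at $\eta$.}
Diakonikolas, Impagliazzo, Kane, Lei, Sorrell and Tzamos \cite{DIK21} gave an efficient booster with error $\eta+\eps$. They also proved, assuming one-way functions, that efficient black-box boosters cannot go below $\eta$, even if $\opt\ll\eta$. The same barrier appears for halfspaces. Error $\eta+\eps$ is achievable in polynomial time \cite{DGT19}. It is optimal for statistical query algorithms \cite{DK22,NT22}, and it is optimal up to a constant factor under the Learning with Errors (LWE) assumption \cite{DKMR22}. A few noisy points therefore do as much harm as noise of rate $\eta$ everywhere.

\paragraph{Quantum Examples.}
The example oracle has a standard quantum version, introduced by Bshouty and Jackson \cite{BJ99}. We use the form for noisy labels found in \cite{AdW18}.

\begin{definition}[Quantum Examples]\label{def:qex}
The \emph{labeled} and \emph{unlabeled} quantum examples of an instance are the states
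\[
\ket\Psi=\sum_x\sqrt{D(x)}\,\ket x\Big(\sqrt{1-\eta(x)}\,\ket{f(x)}+\sqrt{\eta(x)}\,\ket{-f(x)}\Big),
\qquad
\ket D=\sum_x\sqrt{D(x)}\,\ket x .
\]
In \emph{Model 1} the learner receives copies of $\ket\Psi$. In \emph{Model 2} it receives copies of both states.
\end{definition}

Measuring $\ket\Psi$ gives a classical example. Discarding its label does not in general give $\ket D$, because the label is entangled with $x$.

There is reason to expect little from quantum examples here. They do not improve the order of distribution-independent sample complexity in the realizable, random-noise or agnostic settings \cite{AdW18}. Their best-known computational benefits come from Fourier sampling, which needs a structured distribution such as the uniform one. This leads to our question.

\begin{center}
\emph{Does the barrier at $\eta$ survive when the examples are quantum?}
\end{center}

It does not, and we find the optimal guarantee in both models.

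\subsection{Our Results}

We use the weak learners of \cite{DIK21} without change.

\begin{definition}[Massart Weak Learner]
An \emph{$(\alpha,\gamma)$-weak learner} for $\mathcal C$ is an algorithm that, on every instance with noise bound below $1/2-\alpha$, outputs with probability at least $2/3$ a hypothesis of error at most $1/2-\gamma$. It uses classical examples unless we say otherwise.
\end{definition}

Let $\theta_0=\arcsin\sqrt\eta$ and $t_0=\tan(\theta_0/2)$. Our guarantees are expressed through
\[
\Lambda_\eta(\nu)=\sqrt{\frac{\eta}{1-\eta}\,\nu(1-\nu)}
\qquad\text{and}\qquad
C(\eta)=\frac1{1-\kappa},
\]
where
\begin{equation}\label{eq:kappa}
\kappa=\max_{\pi/2-\theta_0\le\theta\le\pi/2}\ \frac{t_0^2\,(1-\cot^2\theta)}{(2\tan(\theta/2)-t_0)^2}.
\end{equation}
We have $\Lambda_\eta(\nu)<\eta$ whenever $\nu<\eta$. The ratio $C(\eta)$ is always at most $8/5$, and it equals $1+(1/16+o(1))\eta$ as $\eta\to0$.

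\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $c>0$ for which the following holds. Let $0<\eps<1$, and let $\wkl$ be an $(\alpha,\gamma)$-weak learner for $\mathcal C$ with $\alpha\le c\,\eps(1-2\eta)$. There is a black-box booster that, on every instance with noise bound $\eta$, outputs with probability at least $0.9$ a hypothesis $h$ with
\begin{enumerate}
\item[(i)] $\err(h)\le\Lambda_\eta(\opt)+\eps$ in Model 1;
\item[(ii)] $\err(h)\le C(\eta)\,\opt+\eps$ in Model 2.
\end{enumerate}
It makes $\tilde O(\eps^{-1}\gamma^{-2}+\eps^{-2}\gamma^{-1})$ calls to $\wkl$. Its running time is polynomial in $\ell$, $1/\eps$, $1/\gamma$, $1/(1-2\eta)$ and the running time of $\wkl$.
\end{theorem}

In Model 1, the booster measures each example once, qubit by qubit, and the rest of its work is classical. If every noise rate is $0$ or $\eta$, as in the hard distribution of \cite{DIK21}, its error is $\opt+\eps$.

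Neither guarantee can be improved. Halfspaces have efficient weak learners, so the next theorem applies to all boosters, black-box or not.

\begin{theorem}[Lower Bound on Error]\label{thm:lower}
Assume that LWE is subexponentially hard for quantum algorithms (Assumption~\ref{asm:lwe}). Fix $0<\eta<1/2$, and consider quantum algorithms that learn halfspaces with noise bound $\eta$, run in polynomial time, and succeed with probability $2/3$.
\begin{enumerate}
\item[(i)] For all constants $0<\nu\le\eta$ and $\eps>0$, no such algorithm in Model 1 achieves error $\Lambda_\eta(\nu)-\eps$ on all instances with $\opt\le\nu$.
\item[(ii)] For every $C<C(\eta)$ there is a constant $\eps>0$ for which no such algorithm in Model 2 achieves error $C\cdot\opt+\eps$ on all instances.
\end{enumerate}
\end{theorem}

Thus unlabeled data makes a constant-factor approximation tractable, although labeled data alone does not. This cannot happen classically, where unlabeled examples are obtained by deleting labels.

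Our third result allows the weak learner itself to require quantum examples.

\begin{theorem}[Quantum Weak Learners]\label{thm:weak}
Let $\alpha>0$ be below a sufficiently small universal constant. Every $(\alpha,\gamma)$-weak learner that uses $m$ examples in Model 2 can be converted into a quantum algorithm that is an $(O(\alpha^{1/10}),\gamma')$-weak learner and uses only classical examples. Both $1/\gamma'$ and the overhead are $\poly(m,\ell,1/\alpha,1/\gamma)$.
\end{theorem}

Theorem~\ref{thm:main} therefore holds for these weak learners too, with a polynomially smaller $\alpha$. It also follows that a quantum computer can weakly learn the same classes from classical and from quantum examples, when running time and $1/\gamma$ must be $\poly(\ell,1/\alpha)$. By \cite{DIK21}, all those classes can be learned to error $\eta+\eps$ from classical examples. In this sense, the benefit of quantum examples lies entirely beyond the barrier.

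\paragraph{Application: Halfspaces and Unions of Rectangles.}
Both guarantees of Theorem~\ref{thm:main} hold in polynomial time, under every distribution, for halfspaces and for unions of a constant number of rectangles (Corollary~\ref{cor:app}).

\subsection{Overview of Techniques}

\paragraph{Boosting Algorithm Approach.}
Consider a region in which an $\eta$ fraction of the labels are positive. They could be noise on a negative region. They could also be correct labels of points that we have not yet learned to recognize. A classical booster cannot tell, and so it cannot safely give them more weight. A quantum example separates the two cases: the average state of the label qubit is pure in the first and diagonal in the second.

More precisely, if a prediction is wrong at $x$ with probability $r$, one measurement gives an unbiased estimate of
\[
r-\sqrt{\tfrac{\eta}{1-\eta}}\,\sqrt{r(1-r)} .
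\]
This cost is at most zero for the prediction $f(x)$ and positive for $-f(x)$. We show that a Massart weak learner can drive the average of any such cost below $\eps$. Since $r(1-r)$ does not depend on the prediction, this bounds the error. In Model 2, interfering $\ket\Psi$ with $\ket D$ also gives estimates of $\sqrt r$ and $\sqrt{1-r}$, which allow a better cost.

\paragraph{Error Lower Bound.}
A learner may also use coherence between different points and measure many examples jointly. We show that neither helps when $D$ is uniform on a sparse random set. Only the conditional density matrix of the label given $x$ then matters. We choose a mixture of positive and negative points whose density matrix could equally come from negative points alone. An encoding based on LWE hides this mixture in a halfspace instance.

\subsection{Comparison with Prior Work}

The closest work is \cite{DIK21}. Our booster borrows its two alternating steps: withholding confidently classified points, and releasing them when the confidence proves unjustified. The second step goes back to \cite{Fel10}. We relabel examples, as the agnostic boosters of \cite{KK09,Fel10} do. Nonlinear statistics of the label probability are used to separate noise from ignorance in higher-order calibration \cite{JTDM24,AGG24}, where they are obtained from repeated labels.

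The quantum boosters of \cite{AM20,IdW23} give polynomial speedups for noiseless boosting. Quantum examples make DNF formulas, noisy parities and LWE easy under the uniform distribution \cite{BJ99,CSS15,GKZ19}. For noiseless Gaussian halfspaces, \cite{KNdW26} obtains a polynomial saving in examples. The survey \cite{Cha26} asks about agnostic learning of halfspaces from quantum examples under the uniform distribution, which we do not address. We know of no earlier efficient distribution-independent guarantee below $\eta$ for Massart halfspaces from quantum examples.

Lemma~\ref{lem:sim} adapts the analysis of random subset states \cite{GB23,JMW23} to arbitrary distributions with label registers. Its last step is the description-length argument of \cite{DFH15}. Our LWE encoding uses three ideas from \cite{DK22,DKMR22}: periodic bands that widen away from the origin, removal of the places where bands overlap badly, and the monomial embedding. We prove the versions that we need in full.

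Our results concern copies of the states in Definition~\ref{def:qex}. In particular, the booster needs the label qubit to be coherent, with the nonnegative amplitudes given there.

\subsection{Organization}

Section~\ref{sec:prelim} sets up notation. Sections~\ref{sec:boost}, \ref{sec:weak} and~\ref{sec:lower} prove Theorems~\ref{thm:main}, \ref{thm:weak} and~\ref{thm:lower}, in that order. Section~\ref{sec:app} gives the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Labels as Angles}

From now on, $\ket0$ and $\ket1$ stand for the labels $-1$ and $+1$. Let $Z,X$ be the Pauli observables and $\ket+=(\ket0+\ket1)/\sqrt2$. Define $\theta(x)\in[0,\pi/2]$ by $\Pr[y=+1\mid x]=\sin^2\theta(x)$. Then
\[
\ket\Psi=\sum_x\sqrt{D(x)}\,\ket x\ket{\psi_{\theta(x)}},\qquad \ket{\psi_\theta}=\cos\theta\,\ket0+\sin\theta\,\ket1 .
\]
Let $I_-=[0,\theta_0]$ and $I_+=[\pi/2-\theta_0,\pi/2]$. The Massart condition says that $\theta(x)\in I_{f(x)}$.

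For a hypothesis $h$, let $\theta_h(x)=\theta(x)$ if $h(x)=-1$, and $\theta_h(x)=\pi/2-\theta(x)$ otherwise. Then $\theta_h(x)$ lies in $I_-$ if $h(x)=f(x)$ and in $I_+$ if not. Moreover,
\begin{gather}
\err(h)=\E[\sin^2\theta_h],\qquad \sin\theta_h(x)\cos\theta_h(x)=\sqrt{\eta(x)(1-\eta(x))},\label{eq:err}\\
\err(h)-\opt=\E\big[(2\sin^2\theta_h-1)\,\one\{\theta_h\in I_+\}\big].\label{eq:excess}
\end{gather}

To Model $j$ we associate a space $\T_j$ of functions of $\theta$:
\[
\T_1=\mathrm{span}\{1,\cos2\theta,\sin2\theta\},\qquad
\T_2=\mathrm{span}\{1,\cos2\theta,\sin2\theta,\cos\theta,\sin\theta\}.
\]
We write $\|\phi\|$ for the sum of the absolute values of the coefficients of $\phi$ in these bases. The substitution $\theta\mapsto\pi/2-\theta$ preserves both spaces and the norm.

\subsection{Computational Conventions}

Hypotheses are classical circuits, and the \emph{advantage} of $h$ is $1/2-\err(h)$. An algorithm that is run outside its promise is stopped at its time bound. We ignore errors in gates and arithmetic, which can be made exponentially small. By repetition and validation, $O(\log(1/\delta))$ calls to an $(\alpha,\gamma)$-weak learner give advantage $\gamma/2$ with probability $1-\delta$.

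\section{Boosting Algorithm}\label{sec:boost}

Call a function $\phi$ \emph{admissible} if $\phi\le0$ on $I_-$ and $\phi\ge0$ on $I_+$. The target then satisfies $\E[\phi(\theta_f)]\le0$. Our booster nearly matches this inequality.

\begin{theorem}[Boosting Theorem]\label{thm:boost}
Let $\phi\in\T_j$ be admissible with $\|\phi\|\le1$, and let $0<\eps<1$. Suppose that $\wkl$ is an $(\alpha,\gamma)$-weak learner with $\alpha\le\eps(1-2\eta)/240$. Within the resource bounds of Theorem~\ref{thm:main}, an algorithm in Model $j$ finds with probability at least $0.9$ a hypothesis with $\E[\phi(\theta_h)]\le\eps$.
\end{theorem}

\subsection{Measuring the Examples}

\begin{lemma}[Estimators]\label{lem:measure}
Let $0<\zeta<1$. In Model $j$, there is a preprocessing step that uses $O(\zeta^{-2})$ examples, after which the following holds with probability $0.99$. From at most two fresh examples we can produce a point $x\sim D$ and, for every $\phi\in\T_j$, a number $\hat\phi$ with
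\[
|\hat\phi|\le5\|\phi\|,\qquad \big|\E[\hat\phi\mid x]-\phi(\theta(x))\big|\le\zeta\|\phi\| .
\]
\end{lemma}

\begin{proof}
By linearity it suffices to treat the nonconstant basis functions. Choose $O\in\{Z,X\}$ uniformly at random.

In Model 1, measure $x$, and measure $O$ on the label, with outcome $o\in\{\pm1\}$. The variables $2o\,\one\{O=Z\}$ and $2o\,\one\{O=X\}$ have conditional means $\cos2\theta(x)$ and $\sin2\theta(x)$.

In Model 2, let $\ket A=\ket D\ket+$ and
\[
\omega=\langle A|\Psi\rangle=\E[\cos\theta(x)+\sin\theta(x)]/\sqrt2\in[1/\sqrt2,1].
\]
Apply the swap test \cite{BCWW01} to $\ket A\ket\Psi$. Outcome $z\in\{\pm1\}$ leaves the unnormalized state $\frac12(\ket A\ket\Psi+z\ket\Psi\ket A)$. Its first half has density matrix
\[
\tfrac14\Big(\ket A\bra A+\ket\Psi\bra\Psi+z\omega\big(\ket A\bra\Psi+\ket\Psi\bra A\big)\Big).
\]
Measure $x$ and $O$ on this half. Summing over $z$, first without and then with the sign $z$, shows that $x\sim D$ and that, for $\theta=\theta(x)$,
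\[
\E[o\mid x,O]=\tfrac12\big(\bra+O\ket++\bra{\psi_\theta}O\ket{\psi_\theta}\big),\qquad
\E[zo\mid x,O]=\omega\bra+O\ket{\psi_\theta}=\omega\,\frac{\cos\theta\pm\sin\theta}{\sqrt2}.
\]
Here the sign is $+$ for $O=X$ and $-$ for $O=Z$. With the same sign convention, the variables
\[
4o\,\one\{O=Z\},\qquad 4o\,\one\{O=X\}-1,\qquad \sqrt2\,zo/\omega,\qquad \pm\sqrt2\,zo/\omega
\]
have conditional means $\cos2\theta$, $\sin2\theta$, $\cos\theta$ and $\sin\theta$. Since $\E[z]=\omega^2$, the preprocessing can find $\hat\omega\in[1/\sqrt2,1]$ with $|\omega/\hat\omega-1|\le\zeta$. We use $\hat\omega$ in place of $\omega$.
\end{proof}

\subsection{Description of Boosting Algorithm}

The rest of the algorithm is classical. It receives independent triples $(x,\hat c_-,\hat c_+)$ with $x\sim D$ and $\hat c_\pm\in[-1,1]$. The conditional mean $c_\pm(x)=\E[\hat c_\pm\mid x]$ is the cost of predicting $\pm1$ at $x$, and $\cost(h)=\E[c_{h(x)}(x)]$. We assume that the correct prediction has negative cost and the wrong one has positive cost:
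\begin{equation}\label{eq:sign}
f(x)\,c_-(x)\ge3\alpha,\qquad -f(x)\,c_+(x)\ge3\alpha .
\end{equation}
The algorithm keeps a score $G:\mathcal X\to\{0,\lambda,2\lambda,\dots,1\}$. For accuracy $\eps$, we let $1/\lambda$ be the least even integer with $\lambda\le\min\{\gamma/2,\eps/8\}$.

\begin{framed}
\noindent\textbf{Algorithm 1.} Start with $G\equiv1/2$ and repeat the following round.
\begin{enumerate}
\item Let $U=\{x:0<G(x)<1\}$. Estimate, each to within $\eps/8$,
\[
u=\Pr[x\in U]\qquad\text{and}\qquad v=\E\big[c_-\one\{G=0\}+c_+\one\{G=1\}\big].
\]
\item If the estimate of $u$ exceeds $3\eps/8$, call $\wkl$ as follows. Keep only triples with $x\in U$, and give each a random label in $\{\pm1\}$ with mean $(1-G(x))\hat c_--G(x)\hat c_+$. Obtain a hypothesis $w$ of advantage at least $\gamma/2$, and let $g=w\cdot\one_U$.
\item Otherwise, if the estimate of $v$ exceeds $3\eps/8$, let $g=\one\{G=0\}-\one\{G=1\}$.
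\item If neither case applies, stop and output the $h$ that equals $+1$ exactly where $G\ge1/2$. Otherwise replace $G$ by $G+\lambda g$.
\end{enumerate}
\end{framed}

The value $G(x)$ is computed by replaying the updates on $x$.

\subsection{Convergence}

\begin{lemma}[Potential Drop and Termination]\label{lem:conv}
Under \eqref{eq:sign}, with probability $0.99$, Algorithm 1 stops after at most $8/(\eps\gamma\lambda)$ updates and outputs $h$ with $\cost(h)\le\eps$.
\end{lemma}

\begin{proof}
Choose the failure probabilities so that, with probability $0.99$, all estimates and all calls on valid instances succeed during the first $8/(\eps\gamma\lambda)+1$ rounds. Define
\[
\Phi(G)=\tfrac12\E\big[(1-G)^2c_-+G^2c_+\big]\in[-\tfrac12,\tfrac12],\qquad b_G=(1-G)c_--Gc_+ .
\]
For $g$ with values in $\{0,\pm1\}$, expanding the squares gives
\[
\Phi(G)-\Phi(G+\lambda g)=\lambda\E[g\,b_G]-\tfrac{\lambda^2}2\E[g^2(c_-+c_+)]\ge\lambda\E[g\,b_G]-\lambda^2\Pr[g\ne0].
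\]

In Step 2 we have $u>\eps/4$, so the rejection sampling is efficient. The new label has conditional mean $b_G(x)$, and $f\,b_G\ge3\alpha$ by \eqref{eq:sign}. Thus $\wkl$ sees a Massart instance with target $f$ and noise bound $1/2-3\alpha/2$. Hence $\E[g\,b_G]\ge\gamma u$, and the potential drops by at least $u(\lambda\gamma-\lambda^2)\ge\eps\gamma\lambda/8$.

In Step 3 we have $\E[g\,b_G]=v>\eps/4$, so the potential drops by at least $\lambda\eps/4-\lambda^2\ge\eps\lambda/8$.

The bound on the number of updates follows. At termination, $u,v\le\eps/2$, and $\cost(h)\le v+u\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Let
\[
\phi_-(\theta)=\phi(\theta)-\tfrac\eps4\cos2\theta,\qquad \phi_+(\theta)=\phi_-(\pi/2-\theta),\qquad \Delta=\eps(1-2\eta)/4 .
\]
Both functions have norm at most $2$. Admissibility gives $\phi_-\le-\Delta$ on $I_-$ and $\phi_-\ge\Delta$ on $I_+$. Apply Lemma~\ref{lem:measure} with $\zeta=\Delta/4$, and set $\hat c_\pm=\hat\phi_\pm/10$. Then $|10c_\pm(x)-\phi_\pm(\theta(x))|\le\Delta/2$. Since $\Delta/20\ge3\alpha$, condition \eqref{eq:sign} holds.

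Run Algorithm 1 with accuracy $\eps/20$. As $\phi_{h(x)}(\theta(x))=\phi_-(\theta_h(x))$, its output satisfies
\[
\E[\phi(\theta_h)]\le10\,\cost(h)+\Delta/2+\eps/4\le\eps.\qedhere
\]
\end{proof}

\subsection{Error Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The function
\[
\phi(\theta)=\sin^2\theta-\tan\theta_0\sin\theta\cos\theta=\frac{\sin\theta\,\sin(\theta-\theta_0)}{\cos\theta_0}
\]
lies in $\T_1$, is admissible, and has norm at most $3/2$. Apply Theorem~\ref{thm:boost} to $2\phi/3$ with accuracy $2\eps/3$. By \eqref{eq:err},
\[
\err(h)\le\sqrt{\frac{\eta}{1-\eta}}\;\E\sqrt{\eta(x)(1-\eta(x))}+\eps .
\]
The right side is at most $\Lambda_\eta(\opt)+\eps$ by Jensen's inequality. It equals $\opt+\eps$ if all noise rates lie in $\{0,\eta\}$.

(ii) Write $r=\sin^2\theta$ and $t=\tan(\theta/2)$. We first bound $\kappa$. Let $t_*=\tan(\pi/8)=\sqrt2-1$, so that $t_0<t_*<t$ for $\theta\in I_+$. The function $1-\cot^2\theta=\frac32-\frac14(t^2+t^{-2})$ is concave in $t$, vanishes at $t_*$, and has slope less than $7$ there. Also $(2t-t_0)^2\ge(2t-t_*)^2\ge8t_*(t-t_*)$. Therefore
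\[
\kappa\le\frac{7}{8t_*}\,t_0^2\le2.12\,t_0^2=\frac{2.12\,\eta}{(1+\sqrt{1-\eta})^2}\le\frac{3\eta}4,
\]
and $C(\eta)\le8/5$. As $\eta\to0$, the interval $I_+$ shrinks to $\pi/2$, so $\kappa\sim t_0^2/4\sim\eta/16$.

Now take
\[
\phi(\theta)=(1-\cos\theta)^2-t_0\sin\theta\,(1-\cos\theta)=r\,t\,(t-t_0).
\]
It lies in $\T_2$, is admissible, and has norm at most $5$. Theorem~\ref{thm:boost}, applied to $\phi/5$, gives $h$ with $\E[\phi(\theta_h)]\le\eps/15$. Since $2r-1=r(1-\cot^2\theta)$, definition \eqref{eq:kappa} yields
\[
(2r-1)\,\one\{\theta\in I_+\}\le\frac\kappa{t_0^2}\,r\,(2t-t_0)^2=\kappa r+\frac{4\kappa}{t_0^2}\,\phi(\theta).
\]
Substitute $\theta_h$ and take expectations. By \eqref{eq:excess}, $\err(h)-\opt\le\kappa\,\err(h)+3\eps/5$. Since $1-\kappa\ge5/8$, we get $\err(h)\le C(\eta)\,\opt+\eps$.
\end{proof}

\section{Boosting Quantum Weak Learners}\label{sec:weak}

Lemma~\ref{lem:measure} shows that a learner in Model $j$ can estimate the functions in $\T_j$. We now show that, in the worst case over $D$, it sees nothing more. This is the main step in Theorem~\ref{thm:weak}, and we use it again for the lower bound.

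\subsection{Simulating Quantum Examples}

An \emph{ensemble} is a finitely supported distribution $P$ of pairs $(x,\theta)\in\mathcal X\times[0,\pi/2]$. The angle need not be a function of $x$. We write $\err_P(h)$ for the error of $h$ when the label is $+1$ with probability $\sin^2\theta$.

\begin{definition}[Equivalent Ensembles]
Two ensembles are \emph{$j$-equivalent} if they have the same $x$-marginal and the same conditional means $\E[\phi(\theta)\mid x]$ for all $\phi\in\T_j$.
\end{definition}

Equivalent ensembles assign the same error to every hypothesis. A sample $S=(x_i,\theta_i)_{i\le M}$ with distinct $x_i$ defines an instance, also written $S$, with the uniform distribution on the $x_i$ and $\theta(x_i)=\theta_i$. If $\theta\in I_{f(x)}$ always holds under $P$, then any such $S$ drawn from $P$ is a Massart instance with target $f$ and noise bound $\eta$.

\begin{lemma}[Simulation]\label{lem:sim}
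Let $\mathcal L$ be a learner that uses $m$ examples in Model $j$, and let $0<\delta<1$. For a sufficiently large universal constant $C_0$, put
\[
M=\lceil C_0(m^2+\ell m/\delta^2)\rceil,\qquad \tau=1/(C_0M^2).
\]
There is a quantum algorithm $\Sim$ that takes $O(m)$ classical samples from an ensemble, runs $\mathcal L$ once with $\poly(m,\ell)$ overhead, and has the following property. Let $P$ and $P'$ be $j$-equivalent, with every point $x$ of probability at most $\tau$. Then for every real $q$,
\[
\Pr\big[\err_P(\Sim(P'))\le q+\delta\big]\ \ge\ \Pr_{S\sim P^M}\big[\mathcal E\text{ and }\err_S(\mathcal L(S))\le q\big]-0.05 .
\]
Here $\mathcal E$ is the event that the points of $S$ are distinct, and $\Pr[\mathcal E]\ge1-M^2\tau\ge0.99$.
\end{lemma}

\begin{proof}
\emph{Step 1: One kind of example.} Let $\chi_\theta=\ket{\psi_\theta}$ if $j=1$. If $j=2$, let $\chi_\theta=(\ket\bot+\ket{\psi_\theta})/\sqrt2$, where $\ket\bot$ is a third basis state. In both cases the entries of $\chi_\theta\chi_\theta^\dagger$ lie in $\T_j$. Put
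\[
v_i=\ket{x_i}\otimes\chi_{\theta_i},\qquad \Psi_S=M^{-1/2}\sum_{i\le M}v_i .
\]
For $j=2$, measuring whether the label of $\Psi_S$ is $\bot$ produces an unlabeled or a labeled example of $S$, each with probability $1/2$. After multiplying $m$ by a constant and losing $0.01$ in probability, we may therefore assume that $\mathcal L$ is a measurement of $\Psi_S^{\otimes m}$.

\emph{Step 2: The simulator.} For $T\subseteq[M]$, let
\[
\Gamma_T=\frac1{\sqrt{|T|!}}\sum v_{i_1}\otimes\dots\otimes v_{i_{|T|}},
\]
where the sum is over all orderings of $T$. The simulator draws $m$ pairs and outputs a constant hypothesis if two points coincide. Otherwise it prepares $\Gamma_{[m]}$ and runs $\mathcal L$ on it. To prepare this state, it permutes the registers of $v_1\otimes\dots\otimes v_m$ by a uniform superposition of permutations. It then erases the permutation, which can be computed from the order of the distinct points $x_i$.

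For fixed distinct points, $\Gamma_{[m]}$ is the image of $\chi_{\theta_1}\otimes\dots\otimes\chi_{\theta_m}$ under a fixed isometry. Its average density matrix thus depends only on the matrices $\E[\chi_\theta\chi_\theta^\dagger\mid x_i]$. These agree for $P$ and $P'$, so we may assume $P'=P$.

\emph{Step 3: The states are close.} Let $\Gamma=\binom Mm^{-1/2}\sum_{|T|=m}\Gamma_T$. On $\mathcal E$ the $v_i$ are orthonormal, so $\Gamma$ is a unit vector and
\[
|\langle\Gamma,\Psi_S^{\otimes m}\rangle|^2=\binom Mm\frac{m!}{M^m}\ge1-\frac{m^2}M .
\]
These two states are therefore within $2m/\sqrt M$ in trace norm.

Next we compare $\E[\Gamma\Gamma^\dagger]$ with $\E[\Gamma_{[m]}\Gamma_{[m]}^\dagger]$, without conditioning on $\mathcal E$. We use two estimates. First, $\bar v=\E[v_1]$ satisfies $\|\bar v\|^2\le\sum_xP(x)^2\le\tau$. Second, for $|T|\le m$,
\[
\E\|\Gamma_T\|^2=\sum_\sigma\E\prod_{i\in T}\langle v_i,v_{\sigma(i)}\rangle\le\sum_\sigma\tau^{|T|-\mathrm{cycles}(\sigma)}=\prod_{i<|T|}(1+i\tau)\le e^{m^2\tau}.
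\]
Here $\sigma$ ranges over permutations of $T$, and we used that a product vanishes unless $x_i$ is constant on each cycle.

Let $T,T'$ have size $m$, with $|T\setminus T'|=k\ge1$. Given the pairs indexed by $T\cap T'$, the vectors $\Gamma_T$ and $\Gamma_{T'}$ are independent. Both have conditional mean
\[
\sqrt{m!/(m-k)!}\;\Pi\big(\Gamma_{T\cap T'}\otimes\bar v^{\otimes k}\big),
\]
where $\Pi$ projects onto the symmetric subspace. Hence $\|\E[\Gamma_T\Gamma_{T'}^\dagger]\|_1\le(m\tau)^ke^{m^2\tau}$. Each $T$ has at most $(mM)^k$ such partners $T'$. Since $m^2\le M$,
\[
\big\|\E[\Gamma\Gamma^\dagger]-\E[\Gamma_{[m]}\Gamma_{[m]}^\dagger]\big\|_1\le e^{m^2\tau}\sum_{k\ge1}(m^2M\tau)^k=O(M^2\tau).
\]

Both expectations thus have trace at most $1+O(M^2\tau)$. The event $\mathcal E$ contributes trace $\Pr[\mathcal E]\ge1-M^2\tau$ to each. The contribution of its complement is positive semidefinite, so it has trace norm $O(M^2\tau)$. In total, the simulator's state is within $O(m/\sqrt M+M^2\tau)\le0.01$ of $\E[\one_{\mathcal E}(\Psi_S\Psi_S^\dagger)^{\otimes m}]$ in trace norm.

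\emph{Step 4: Generalization.} Let $(E_h)_h$ be the measurement performed by $\mathcal L$. For every $S$, it outputs $h$ with probability at most $\mathrm{Tr}\,E_h$, and $\sum_h\mathrm{Tr}\,E_h\le2^{(\ell+2)m}$. Hoeffding's inequality, applied to each fixed $h$, gives
\[
\Pr\big[\mathcal E\text{ and }\err_P(\mathcal L(S))>\err_S(\mathcal L(S))+\delta\big]\le2^{(\ell+2)m}e^{-2M\delta^2}\le0.01 .
\]
The event $\err_P(h)\le q+\delta$ depends only on $h$, so Step 3 transfers its probability to the simulator.
\end{proof}

\subsection{From Quantum to Classical Examples}

A classical label does not determine $\theta(x)$, so we cannot prepare the true quantum example. We prepare something equivalent to a noisier Massart ensemble with the same target.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Put $\varphi=\theta-\pi/4$. The functions
\[
g_0=1,\quad g_1=\sin\varphi,\quad g_2=1-\cos\varphi,\quad g_3=g_1g_2,\quad g_4=g_2^2
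\]
lie in $\T_2$ and satisfy $g_k(\varphi)=\Theta(\varphi^k)$ on $(0,\pi/4]$. They therefore form a basis of $\T_2$. Also, $g_k(-\varphi)=(-1)^kg_k(\varphi)$.

Let $\zeta=(2\alpha)^{1/10}$. Let $\mu$ be the distribution on the five angles $\varphi_i=\zeta^{10-2i}$, $0\le i\le4$, with masses proportional to $w_i=\zeta^{i^2}$. The matrix
\[
A_{ki}=\frac{w_i\,g_k(\varphi_i)}{w_k\,g_k(\varphi_k)}=\Theta\big(\zeta^{(i-k)^2}\big)
\]
equals $I+O(\zeta)$. For $0\le\beta\le1$, it follows that
\[
z=A^{-1}\,\mathrm{diag}(1,\beta,1,\beta,1)\,A\one=(1,\beta,1,\beta,1)+O(\zeta).
\]
This vector is nonnegative if $\beta\ge C_1\zeta$, for a universal constant $C_1$. The masses $w_iz_i/\sum_kw_k$ then define a probability distribution $\mu_\beta$ on the same five angles, with
\[
\E_{\mu_\beta}[g_k]=\E_\mu[g_k]\ \ \text{for even }k,\qquad \E_{\mu_\beta}[g_k]=\beta\E_\mu[g_k]\ \ \text{for odd }k.
\]

Let $\alpha'=C_1\zeta$, and consider an instance with noise bound below $1/2-\alpha'$. Define two ensembles.
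\begin{itemize}
\item In $P'$, draw a classical example $(x,y)$ and $\varphi\sim\mu$, and output $(x,\pi/4+y\varphi)$.
\item In $P$, draw $x\sim D$ and $\varphi\sim\mu_{1-2\eta(x)}$, and output $(x,\pi/4+f(x)\varphi)$.
\end{itemize}
We can sample from $P'$. It is $2$-equivalent to $P$, because $\E[y\mid x]=(1-2\eta(x))f(x)$. Under $P$, every noise rate relative to $f$ is at most $(1-\sin4\alpha)/2<1/2-\alpha$.

Take $\tau$ from Lemma~\ref{lem:sim} with $\delta=\gamma/2$. Suppose first that $D(x)\le\tau$ for all $x$. With probability at least $1/2$, the simulator then returns a hypothesis of advantage at least $\gamma/2$ on $P'$. The mean label at $x$ under $P'$ is $\E[y\mid x]\cdot\E_\mu[\sin2\varphi]$, and the second factor lies in $(0,1]$. So the advantage on the original instance is also at least $\gamma/2$.

Suppose instead that $D(x_0)>\tau$ for some $x_0$. Of the four hypotheses that are constant outside $x_0$, one has advantage at least $\tau\alpha'$. With probability $0.99$, the point $x_0$ occurs among $O(1/\tau)$ examples.

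The new learner lists the outputs of a constant number of simulations, together with these four hypotheses for each of $O(1/\tau)$ sampled points. It selects among them on fresh examples. This achieves $\gamma'=\frac12\min\{\gamma/2,\tau\alpha'\}$ with probability at least $2/3$.
\end{proof}

\section{Lower Bound on Error for Learning from Quantum Examples}\label{sec:lower}

\subsection{Lower Bound Preliminaries}

\begin{assumption}[Subexponential LWE]\label{asm:lwe}
For some constant $c>1/2$, no quantum algorithm running in time $2^{O(n^c)}$ distinguishes the following two sources of classical samples $(v,w)\in[0,1)^n\times[0,1)$ with constant advantage. In the \emph{null} case, the samples are uniform. In the \emph{planted} case, a secret $s\in\{\pm1\}^n$ is chosen uniformly once. Each sample then has uniform $v$ and $w=\langle v,s\rangle+z\bmod1$, where $z$ is a centered Gaussian of standard deviation $n^{-11}$.
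\end{assumption}

This form follows from $2^{n^{1-o(1)}}$-hardness of standard LWE with polynomial moduli, by \cite{Mic18,GVV22}; see \cite[Section 2]{DKMR22}. Those reductions only transform samples, so they apply to quantum distinguishers as well.

We work with a discrete version. Let $Q=n^{10}$, and replace $(v,w)$ by $(a,b)=(\lfloor Qv\rfloor,\lfloor Qw\rfloor)$. Null samples become uniform on $\Z_Q^{n+1}$. Planted samples satisfy
\[
b\equiv\langle a,s\rangle+e\pmod Q,\qquad e=\lfloor\langle Qv-a,s\rangle+Qz\rfloor,
\]
with $a$ uniform and independent of $e$. We condition on $|Qz|\le1$. This changes each sample by at most $2e^{-n^2/2}$ in total variation and ensures $|e|\le2n$. Elements of $\Z_Q$ are represented in $[-Q/2,Q/2)$.

\subsection{Hiding a Bit in a Halfspace}

The next lemma encodes a bit so that a hidden halfspace usually decodes it. The halfspace is never wrong when it says $+$. When it says $-$, the encoding gives almost no evidence in favor of $+$, even to someone who knows the secret.

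\begin{lemma}[Encoding]\label{lem:enc}
Fix $0<\delta<1/4$ and let $n$ be large. There are a dimension $d=2^{O(\sqrt n\log n)}$ and a procedure $\Enc$ that maps a bit $\sigma\in\{\pm\}$ and fresh LWE samples to a point of $\Z^d$ with $\poly(n)$-bit entries, in expected time $\poly(d)$. Let $V_\sigma$ be the law of the output. In the null case, $V_+=V_-$. In the planted case, for every secret, all points have probability at most $2^{-n}$ under $V_\pm$, and there is a halfspace $F$ such that:
\begin{enumerate}
\item[(a)] $V_-(x)=0$ whenever $F(x)=+1$;
\item[(b)] $(1-2\delta)V_+(x)\le V_-(x)$ whenever $F(x)=-1$;
\item[(c)] $V_+(F=+1)\ge1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
B=2n^3,\qquad R=n^6,\qquad K=\lceil n^{3/2}/\sqrt\delta\,\rceil,\qquad H=2RK .
\]
For an integer $t$, let $\hi(t)$ be $nt/Q$ rounded toward zero, and apply $\hi$ to vectors coordinatewise. Call $t$ \emph{safe} if $|t|+Rn<Q/2$ and $\hi$ is constant on $[t-Rn,t+Rn]$. The safe integers form a symmetric set that misses only $O(Rn^2)$ residues. Hence the set $\mathcal A$ of vectors with $n$ safe coordinates has density $1-O(1/n)$ in $\Z_Q^n$.

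Let $\Xi_-$ be the set of integers $\xi$ with $|\xi|\le R$. Let $\Xi_+$ be the set of integers $\xi$ with $|\xi|\le(1-\delta)R$ and
\begin{equation}\label{eq:carve}
\big|\,|\xi+H/u|-R\,\big|>3B\qquad\text{for all integers $u$ with }0<|u|\le n^2 .
\end{equation}
Condition \eqref{eq:carve} excludes $O(n^2B)=o(R)$ integers, so $|\Xi_+|\ge(1-\delta-o(1))|\Xi_-|$.

\emph{The encoder.} Choose $\xi\in\Xi_\sigma$ and $\iota\in\{1,\dots,n^3\}$ uniformly. Draw LWE samples $(a_0,b_0)$ until $a=a_0-\xi\,\hi(a_0)\bmod Q$ lies in $\mathcal A$. Set
\[
b=b_0+\iota+H\cdot\one\{\sigma=+\}\bmod Q .
\]
We analyze the pair $(a,b)$ and embed it in $\Z^d$ at the end.

By safety, for each $\xi$, every $a\in\mathcal A$ has exactly one preimage, namely $a_0=a+\xi\,\hi(a)$. So $a$ is uniform on $\mathcal A$ and independent of $(\xi,\iota,e)$. This gives the bound on point probabilities. In the null case $b$ is uniform and independent of $a$, so $V_+=V_-$.

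In the planted case, let $u=\langle\hi(a),s\rangle$, so $|u|\le n^2$. Over the integers,
\[
L:=b-\langle a,s\rangle=\rho+kQ,\qquad \rho=\xi u+e'+H\cdot\one\{\sigma=+\},
\]
for some integer $k$, where $e'=e+\iota$ satisfies $|e'|\le B$. Since $|\rho|=O(n^8)<Q/4$, the pair $(a,b)$ and the secret determine $\rho$ and $k$. Let $W(u)=(R+B)^2u^2+B^2+\frac12$. Call the pair
\[
\text{\emph{inner} if }u\ne0\text{ and }|\rho|\le(R-B)|u|,\qquad\text{\emph{outer} if }\rho^2>W(u).
\]

\emph{Inner pairs.} For an inner pair, every integer $\xi$ with $|\rho-\xi u|\le B$ lies in $\Xi_-$. Thus
\[
V_-(b\mid a)=\frac{\Pr[e'\equiv\rho\bmod u]}{|\Xi_-|},\qquad
V_+(b\mid a)\le\frac{\Pr[e'\equiv\rho-H\bmod u]}{|\Xi_+|}.
\]
The term $\iota$ is uniform on $n^3\ge n|u|$ consecutive integers, so the two numerators are within a factor $1+1/n$. Hence $(1-2\delta)V_+\le V_-$ on inner pairs.

\emph{Encodings of $-$.} These have $|\rho|\le R|u|+B$, so they are never outer.

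\emph{Encodings of $+$.} If $u=0$, then $|\rho|\ge H-B$ and the pair is outer. If $u\ne0$, then $|\rho/u|$ is within $B$ of $|\xi+H/u|$. By \eqref{eq:carve}, the pair is inner if $|\xi+H/u|\le R$. Otherwise $|\rho|>(R+2B)|u|$, and the pair is outer.

The first case holds whenever $|u|\ge2K/\delta$, and the second whenever $0<|u|\le K$. In particular, an outer encoding has $|u|<2K/\delta$. Since $|u-n\langle a,s\rangle/Q|\le n$, it also has
\[
|k|\le J:=\lceil2K/(\delta n)\rceil+2=O(\sqrt n).
\]
The coordinates of $\hi(a)$ are independent, symmetric and bounded by $n$. So $\E[u^2]\le n^3$ and $\Pr[|u|>K]\le\delta$. An encoding of $+$ is therefore outer with probability at least $1-\delta$.

\emph{The halfspace.} Let $F$ be the sign of
\[
\Big((J+\tfrac12)^2Q^2-L^2\Big)\prod_{i=-J}^{J}\Big((L-iQ)^2-W(u)\Big).
\]
On the supports of $V_\pm$, every factor of the product with $i\ne k$ is positive, because $W(u)<Q^2/16$. The leading factor is positive exactly when $|k|\le J$, and no factor vanishes. So $F=+1$ exactly on the outer pairs with $|k|\le J$. Properties (a)--(c) now follow from the preceding paragraphs.

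The displayed expression is a polynomial of degree at most $4J+4$ in the $2n+1$ numbers $(a,b,\hi(a))$. The encoder outputs the vector of all monomials of degree at most $4J+4$ in these numbers. This map is injective, has dimension $2^{O(\sqrt n\log n)}$, and makes $F$ a halfspace.
\end{proof}

\subsection{Adversarial Massart Distribution}

\begin{lemma}[Matching Moments Imply Hardness]\label{lem:hard}
Let $\mu$ be a finitely supported distribution on $I_-\cup I_+$ with $0<\mu(I_+)<1$. Suppose that some finitely supported distribution $\mu'$ on $I_-$ satisfies $\E_\mu[\phi]=\E_{\mu'}[\phi]$ for all $\phi\in\T_j$. Let
\[
q=\E_\mu[\sin^2\theta],\qquad \nu=\E_\mu[\min\{\sin^2\theta,\cos^2\theta\}],
\]
and fix $0<\eps<1$. Under Assumption~\ref{asm:lwe}, no polynomial-time learner in Model $j$ achieves error $q-\eps$, with probability $2/3$, on all halfspace instances with noise bound $\eta$ and $\opt\le\nu+\eps$.
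\end{lemma}

\begin{proof}
Suppose that $\mathcal L$ is such a learner. Let $\delta=\eps/10$ and $p=\mu(I_+)$, and let $\mu_\pm$ be $\mu$ conditioned on $I_\pm$. From LWE samples we generate an ensemble $P'$ as follows. Choose $\sigma=+$ with probability $(1-2\delta)p$ and $\sigma=-$ otherwise. Then draw $x=\Enc(\sigma)$ and, independently given $\sigma$, an angle $\theta\sim\mu_\sigma$. The law of $\theta$ is within $2\delta$ of $\mu$ in total variation.

The distinguisher runs the simulator of Lemma~\ref{lem:sim} for $\mathcal L$ on $P'$ and obtains $h$. It estimates $\err_{P'}(h)$ to within $\delta$ from $n$ fresh samples. It answers ``planted'' if the estimate is below $q-5\delta$.

\emph{Null case.} Here $x$ is independent of $\theta$. Since $q=\E_{\mu'}[\sin^2\theta]\le\eta<1/2$, every hypothesis has error at least $q-2\delta$. The distinguisher answers ``planted'' with probability $o(1)$.

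\emph{Planted case.} Fix the secret, and let $p_x=\Pr[\sigma=+\mid x]$. If $F(x)=+1$, then $p_x=1$ by Lemma~\ref{lem:enc}(a), and $\theta\sim\mu_+$ given $x$. If $F(x)=-1$, then $p_x\le p$ by Lemma~\ref{lem:enc}(b). The conditional law of $\theta$ is then the convex combination
\[
p_x\mu_++(1-p_x)\mu_-=\frac{p_x}p\,\mu+\Big(1-\frac{p_x}p\Big)\mu_- .
\]
Define $P$ by replacing $\mu$ with $\mu'$ on the right side, for every $x$ with $F(x)=-1$. Then $P$ is $j$-equivalent to $P'$, and $\theta\in I_{F(x)}$ always holds under $P$.

The total mass replaced is $\Pr[\sigma=+,\,F=-1]/p\le\delta$, by Lemma~\ref{lem:enc}(c). So the law of $\theta$ under $P$ is within $3\delta$ of $\mu$. In Lemma~\ref{lem:sim} we have $d\le M\le\poly(d)$, and hence $2^{-n}\le\tau$ for large $n$. With probability $1-o(1)$, a sample $S\sim P^M$ is therefore a Massart instance with target $F$, noise bound $\eta$, and $\opt\le\nu+4\delta$.

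By Lemma~\ref{lem:sim}, with probability at least $0.6$,
\[
\err_{P'}(h)=\err_P(h)\le q-\eps+\delta=q-9\delta .
\]
The distinguisher thus has constant advantage. It runs in time $\poly(d)=2^{O(\sqrt n\log n)}$, which contradicts Assumption~\ref{asm:lwe}.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $0<\nu'<\nu$, and let $q=\Lambda_\eta(\nu')$, so that $\nu'<q<\eta$. Let $\mu$ be supported on the two angles with $\sin^2\theta\in\{\nu',1-\nu'\}$, with masses chosen so that $\E_\mu[\sin^2\theta]=q$. Let $\mu'$ put mass $q/\eta$ on $\theta_0$ and the rest on $0$. Then $\E_{\mu'}[\sin^2\theta]=q$, and
\[
\E_{\mu'}[\sin\theta\cos\theta]=\frac q\eta\sqrt{\eta(1-\eta)}=\sqrt{\nu'(1-\nu')}=\E_\mu[\sin\theta\cos\theta].
\]
So $\mu$ and $\mu'$ agree on $\T_1$. Choose $\nu'$ with $q\ge\Lambda_\eta(\nu)-\eps/2$, and apply Lemma~\ref{lem:hard} with accuracy $\min\{\eps/2,\nu-\nu'\}$.

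(ii) Parametrize angles by $t=\tan(\theta/2)$. Every function in $\T_2$ has the form $p(t)/(1+t^2)^2$ with $\deg p\le4$. In particular, $\sin^2\theta=4t^2/(1+t^2)^2$. Let $\theta_1\in I_+$ attain the maximum in \eqref{eq:kappa}, and let $t_1=\tan(\theta_1/2)$. For small $\zeta>0$, consider the six nodes
\[
0<\zeta^2<\zeta<t_0/2<t_0<t_1 .
\]
Give node $t$ the divided-difference weight $w_t=\prod_{t'\ne t}(t-t')^{-1}$, where $t'$ ranges over the other nodes. These weights annihilate polynomials of degree at most $4$. The signed measure with masses $w_t(1+t^2)^2$ therefore annihilates $\T_2$, which includes the constants.

Its positive and negative parts thus have equal mass. After normalization, they are distributions $\mu$ and $\mu'$ that agree on $\T_2$. The signs alternate, so $\mu$ is supported on $\{\zeta^2,t_0/2,t_1\}$ and $\mu'$ on $\{0,\zeta,t_0\}$. The node $t_1$ corresponds to an angle in $I_+$, and all other nodes to angles in $I_-$.

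Up to normalization, a node $t$ of $\mu$ contributes $t^2w_t$ to $q=\E_\mu[\sin^2\theta]$. As $\zeta\to0$, the three contributions tend to
\[
0,\qquad\frac1{(t_0/2)^2\,(t_1-t_0/2)},\qquad\frac1{t_1\,(t_1-t_0)\,(t_1-t_0/2)} .
\]
The share of $q$ that comes from $t_1$ therefore tends to $t_0^2/(2t_1-t_0)^2$. In $\nu=\E_\mu[\min\{\sin^2\theta,\cos^2\theta\}]$, that contribution is multiplied by $\cot^2\theta_1$, and the others are unchanged. Hence
\[
\frac\nu q\ \longrightarrow\ 1-\frac{t_0^2\,(1-\cot^2\theta_1)}{(2t_1-t_0)^2}=1-\kappa=\frac1{C(\eta)} .
\]
Given $0\le C<C(\eta)$, fix $\zeta$ with $C\nu<q$, and then $\eps>0$ with $C(\nu+\eps)+\eps\le q-\eps$. Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\section{Application: Halfspaces and Unions of Rectangles}\label{sec:app}

\begin{corollary}\label{cor:app}
Let points of $\Z^d$ be encoded with $\ell$ bits, and let $\Delta=\eps(1-2\eta)$. Under every distribution, the following classes can be learned to error $\Lambda_\eta(\opt)+\eps$ in Model 1, and to error $C(\eta)\,\opt+\eps$ in Model 2:
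\begin{enumerate}
\item halfspaces, in time $\poly(d,\ell,1/\Delta)$;
\item unions of $k$ axis-aligned rectangles, in time $(kd^k/\Delta)^{O(k)}\poly(\ell)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\alpha=c\Delta$. The algorithm of \cite{DGT19} learns halfspaces with any noise bound $\eta'<1/2$ to error $\eta'+\eps'$, from classical examples, in time $\poly(d,\ell,1/\eps')$. With $\eta'=1/2-\alpha$ and $\eps'=\alpha/2$, it is an $(\alpha,\alpha/2)$-weak learner. For unions of $k$ rectangles, \cite[Section 6]{DIK21} gives an $(\alpha,\alpha^2/O(d)^k)$-weak learner that uses $(kd^k/\alpha)^{O(k)}$ operations. Apply Theorem~\ref{thm:main} to each.
\end{proof}

For halfspaces, this separates the three kinds of data under subexponential LWE. Fix a small constant $\eta$ and let $\opt$ be much smaller. With classical examples, polynomial-time learners incur error $\Omega(\eta)$ \cite{DKMR22}. With labeled quantum examples, the best polynomial-time error is $\Theta(\sqrt{\eta\cdot\opt})$. With unlabeled quantum examples as well, it is at most $(1+O(\eta))\,\opt$, up to an arbitrarily small additive $\eps$.

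\end{document}
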